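# The Price of Separating Overbooking from Capacity Control on a Network

Claude

*Autonomous unpublished manuscript*

Airlines commonly fix a virtual capacity for each flight and then allocate it as if it were physical. We determine how much this separation can cost, relative to the optimal policy that makes both decisions jointly. We work on an arbitrary network with binomial no-shows and denied boarding penalties charged by leg. We assume that no fare exceeds the expected penalty for an extra booking on any of its legs when that leg is full. Under Poisson demand with arbitrary booking curves, the best virtual capacities, allocated optimally, multiply the optimal loss against the deterministic linear programming bound by at most $\sqrt2$, up to $o(\sqrt k)$ at scale $k$. We also compare systems of different sizes, formed by pooling independent, identically distributed markets. For any demand process, one separated system of triple size earns as much as three optimal joint systems, less the cost of nine denied boardings per leg. The exact size ratio needed for such a comparison, up to $o(\sqrt k)$, is $(3+\sqrt5)/2$ in the worst case over demand processes and $2$ for Poisson demand. Single-leg examples show that these two ratios and the factor $\sqrt2$ are best possible. The proofs rest on the fact that expected overbooking cost is, in the normal approximation, the convex conjugate of the negative of the Gaussian isoperimetric function.

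## 1. Introduction

A revenue management system must hedge against two kinds of uncertainty: how many customers will ask for seats, and how many of those who book will appear. Practice assigns these to different models. An overbooking model sets a virtual capacity for each leg. A capacity control model then maximizes fare revenue within those capacities, with no further regard for no-shows.

Karaesmen and van Ryzin (2004) formulated this arrangement as a two-stage problem and showed how to coordinate the two models. They reached it from the joint control problem by two approximations. The airline commits to its virtual capacities before bookings begin, and overbooking costs are charged as if every leg sold out. Their optimality theorem compares a heuristic with the two-stage problem itself, to first order. It leaves open how much is given up in passing from the joint problem to the two-stage one. That quantity decides whether an airline should tune the interface between its two systems or replace them with a single system.

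We answer this question in their model, under one condition on fares (Assumption 1). Scale $k$ means $k$ independent copies of a demand process, which we call markets, and $k$ times the capacity. Let $\nu^{**}(k)$ and $\nu(k)$ be the optimal joint and two-stage values. Let $\Delta^{**}(k)$ and $\Delta(k)$ be their shortfalls from the deterministic linear programming (DLP) bound.

- **Poisson demand (Theorem 2).** On every network, and for all booking curves,
$$\Delta(k)\le\sqrt2\,\Delta^{**}(k)+o(\sqrt k)\qquad\text{and}\qquad \nu(2k)\ge2\nu^{**}(k)-O(k^{1/3}).$$
So, up to $o(\sqrt k)$, full integration recovers at most $1-1/\sqrt2\approx29\%$ of the gap between the two-stage value and the DLP bound.

- **Arbitrary demand (Theorem 1).** Demand within a market may have any dependence across products and over time, provided policies see which market each request comes from. For every $k$,
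$$\nu(3k)\ge3\nu^{**}(k)-9\sum_iq_i,$$
where $q_i$ is the cost of one denied boarding on leg $i$. With a different additive constant, $3$ can be replaced by any ratio of at least $(3+\sqrt5)/2$.

- **Tightness (Theorem 3).** None of $\sqrt2$, $2$ and $(3+\sqrt5)/2$ can be lowered. This remains true if the two-stage system is charged only for the denied boardings that actually occur. The example for the last constant uses demand whose law varies with $k$.

The factor $\sqrt2$ has a simple explanation on one leg. Suppose demand and no-shows have standard deviations $s_1$ and $s_2$. A joint policy lets the two fluctuations offset each other and pays for $(s_1^2+s_2^2)^{1/2}$. A virtual capacity stands between them, and the airline pays for $s_1+s_2$.

This calculation does not carry over to a network. The load on a leg is the output of an unknown optimal policy, it need not be close to normal, and it cannot be changed without changing the loads on other legs. We deal with this by averaging the joint policy over a noisy copy of the demand. One averaging serves all legs at once. Inequalities for the Gaussian isoperimetric function then show that each averaged load can be capped cheaply.

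Section 2 discusses related work and Section 3 defines the models. Section 4 gives the general conversion from joint policies to virtual capacities. Section 5 proves the upper bounds, draws a consequence for randomized linear programming, and treats product-dependent no-shows. Section 6 gives the matching examples, and Section 7 concludes. Proofs of the lemmas are in the Appendix.

## 2. Literature Review

Subramanian et al. (1999) analyze joint overbooking and seat allocation on one leg by dynamic programming. On networks, work since Karaesmen and van Ryzin (2004) has mostly aimed at good joint policies. Erdelyi and Topaloglu (2010) decompose the dynamic program by leg. Kunnumkal et al. (2012) use a randomized linear program with product-specific no-shows. Dai et al. (2019) allow cancellations and obtain a loss of order $\sqrt k$. Freund and Zhao (2023) achieve bounded loss against a clairvoyant on a single leg. Without no-shows, Bumpensanti and Wang (2020) and Vera and Banerjee (2021) achieve bounded loss on networks.

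These results do not measure the cost of separation. The joint optimum itself typically lies order $\sqrt k$ below the DLP bound, so the comparison turns on the constants at that order. We know of no earlier bound on their ratio. Kocabıyıkoğlu et al. (2014) study a parallel question for the separation of pricing from seat allocation.

The comparison of a simple system with a smaller optimal one follows Bulow and Klemperer (1996) and Roughgarden and Tardos (2002). The single-leg explanation above is the risk pooling calculation of Eppen (1979). Averaging an optimal policy to get a simpler one is also the approach of Besbes et al. (2022) to static pricing.

The two analytic inequalities we use are instances of known results. The first is the tensorization of $\Phi$-entropies (Latała and Oleszkiewicz 2000, Chafaï 2004). Bolley and Gentil (2010) observe that the Gaussian isoperimetric function generates such an entropy. The second follows from the noise stability theorem of Borell (1985), and we derive it from a gradient bound of Bakry and Ledoux (1996). We include short proofs of both. Our contribution is the reduction of the control problem to these inequalities, together with the matching examples.

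## 3. An Overview of the Joint and Two-Stage Problems

### 3.1 Network, Demand and Costs

There are $m$ legs and $n$ products. Product $j$ has fare $r_j\ge0$ and uses at least one leg. The incidence matrix is $A=[a_{ij}]\in\{0,1\}^{m\times n}$. We write $|x|$ for the $\ell_1$ norm of a vector.

A *market* is a random finite collection of requests on $(0,T]$, with finite mean $\mu_j>0$ for product $j$. At scale $k$, demand comes from $k$ independent, identically distributed markets, and leg $i$ has $kc_i$ seats, where $c_i$ is a positive integer. We call demand *Poisson* if the products arrive as independent Poisson processes with continuous mean functions. The rates may vary over time in any way.

A policy accepts or rejects requests as they arrive, and it may randomize. It sees the history so far, including the market of each request. For Poisson demand the market labels carry no information. We write $N$ for the vector of accepted requests.

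Each booking on leg $i$ survives to departure independently with probability $p_i\in(0,1)$, and each denied boarding costs $q_i>0$. The expected cost of leg loads $y$ is
$$C^k(y)=\sum_iC_i^k(y_i),\qquad C^k_i(y_i)=q_i\,E\big(\mathrm{Bin}(y_i,p_i)-kc_i\big)^+ .$$

**Assumption 1** *$r_j\le p_iq_i$ whenever $a_{ij}=1$.*

In words, a booking is not profitable if one of its legs is certain to be full. The fares and penalties in the numerical study of Karaesmen and van Ryzin (2004) satisfy this condition. We impose it throughout.

### 3.2 The Two Problems

The joint problem is
$$\nu^{**}(k)=\sup E\,[\,r\cdot N-C^k(AN)\,],$$
where the supremum is over all policies. The two-stage problem is
$$\nu(k)=\sup_{u\ge kc,\ u\text{ integer}}\{R^k(u)-C^k(u)\},\qquad R^k(u)=\sup\{E[r\cdot N]:AN\le u\text{ a.s.}\}.$$
These are problems (6)–(8) of Karaesmen and van Ryzin (2004) with binomial costs.

Put $w_i=c_i/p_i$ and $h_i=p_iq_i$. The DLP bound per market is
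$$V=\max\{r\cdot x:\ Ax\le w,\ 0\le x\le\mu\},\tag{1}$$
and we let $\bar x$ be an optimal solution. Then $\nu(k)\le\nu^{**}(k)\le kV$. The first inequality holds because $C^k$ is nondecreasing. For the second, Jensen's inequality bounds the expected net revenue by $r\cdot x-\sum_ih_i((Ax)_i-kw_i)^+$ at $x=EN$. By Assumption 1, this expression does not fall when sales are removed from overloaded legs.

The *loss* of a policy is $kV$ minus its expected net revenue. We set
$$\Delta^{**}(k)=kV-\nu^{**}(k),\qquad\Delta(k)=kV-\nu(k).$$

### 3.3 A Normal Model for the Overbooking Cost

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. For $s\ge0$ define $\psi(x,s)=E(x+sG)^+$. This function is convex and positively homogeneous. It is nondecreasing and 1-Lipschitz in each argument.

The Gaussian isoperimetric function is $I(\alpha)=\phi(\Phi^{-1}(\alpha))$, with $I(0)=I(1)=0$. It satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. Since $\psi(x,s)=x\Phi(x/s)+s\phi(x/s)$ for $s>0$,
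$$\psi(x,s)=\max_{0\le\alpha\le1}\{\alpha x+sI(\alpha)\},\tag{2}$$
and the maximum is attained at $\alpha=\Phi(x/s)$. Identity (2) also holds for $s=0$.

The *normal model* has a consumption matrix $B=[b_{ij}]$ with entries in $[0,1]$ and parameters $w_i,h_i>0$ and $\sigma_i\ge0$. We require $r_j\le h_ib_{ij}$ whenever $b_{ij}>0$. Its cost function is
$$\hat C^k(y)=\sum_i\hat C_i^k(y_i),\qquad \hat C^k_i(y_i)=h_i\,\psi\big(y_i-kw_i,\ \sigma_i\sqrt k\big).$$
Define $R^k$, $V$, $\bar x$, $\hat\nu^{**}$ and $\hat\nu$ as before, using $B$ and $\hat C^k$ and allowing all real $u\ge0$. The same argument gives $\hat\nu(k)\le\hat\nu^{**}(k)\le kV$.

Except in Section 5.4, we apply the normal model with $B=A$, with $w$ and $h$ as in Section 3.2, and with $\sigma_i^2=c_i(1-p_i)/p_i^2$. It is then accurate to within a constant.

**Lemma 1** *For all $k$ and all integers $y\ge0$, $|C_i^k(y)-\hat C_i^k(y)|\le2q_i$. Consequently,*
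$$|\nu^{**}(k)-\hat\nu^{**}(k)|\le2|q|\qquad\text{and}\qquad\nu(k)\ge\hat\nu(k)-2|q|.$$

## 4. A General Method for Converting a Joint Policy into Virtual Capacities

This section concerns the normal model. We first bound the revenue lost by imposing virtual capacities on a given policy.

**Lemma 2** *If a policy at scale $\ell$ accepts $N'$, then for every $u\ge0$,*
$$R^\ell(u)\ \ge\ E[r\cdot N']-\sum_ih_i\,E\big((BN')_i-u_i\big)^+-|h|.$$

We will run a joint policy on a simulated demand that only partly reveals the real one. The next definition measures how much stays hidden. For $\sigma$-fields $\mathcal F$ and $\mathcal G$, say that $\mathcal G$ is *$\gamma$-noisy for $\mathcal F$* if
$$E\,I\big(E[f\mid\mathcal G]\big)\ \ge\ \gamma\,I(Ef)\quad\text{for every $\mathcal F$-measurable $f$ with values in $[0,1]$.}\tag{3}$$
Adding independent randomization to $\mathcal G$ does not affect this property.

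**Lemma 3** *(i) Let $\omega_1,\dots,\omega_\ell$ be independent, and let $S$ be a uniformly random $k$-element subset of $\{1,\dots,\ell\}$, independent of them. Then $\sigma(S,(\omega_s)_{s\in S})$ is $(1-k/\ell)$-noisy for $\sigma(\omega_1,\dots,\omega_\ell)$.*

*(ii) Let $\xi$ and $\zeta$ be independent standard normal vectors of the same dimension, and let $\xi'=(\xi+\zeta)/\sqrt2$. Then $\sigma(\xi')$ is $(1/\sqrt2)$-noisy for $\sigma(\xi)$.*

Both upper bounds follow from the next proposition.

**Proposition 1** *Let a policy at scale $k$ accept $N$ and a policy at scale $\ell$ accept $N'$, on a common probability space. Suppose that $N$ is $\mathcal G$-measurable and that $\mathcal G$ is $\gamma$-noisy for $\mathcal F$. Let $\tau>0$ satisfy $\tau k\le\ell$ and $\tau\gamma\sqrt k\ge\sqrt\ell$, and put*
$$X=\tau E[N\mid\mathcal F]+(\ell-\tau k)\bar x .\tag{4}$$
*If $N'\le X$, then*
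$$\ell V-\hat\nu(\ell)\ \le\ \tau\Big(kV-E[r\cdot N-\hat C^k(BN)]\Big)+E[r\cdot(X-N')]+|h| .$$

**Proof** Fix a leg $i$. Put $Y=(BN)_i-kw_i$, $\bar Y=E[Y\mid\mathcal F]$ and $s=\sigma_i\sqrt k$. Since $B\bar x\le w$,
$$(BN')_i-\ell w_i\le\tau\bar Y.\tag{5}$$

If $s>0$, choose $z$ such that
$$P(\bar Y>z)\le\Phi\big(z/(\gamma s)\big)\le P(\bar Y\ge z).$$
Such a $z$ exists because the middle term rises continuously from 0 to 1 while the outer terms fall. Let $f=1$ on $\{\bar Y>z\}$ and $f=0$ on $\{\bar Y<z\}$. On $\{\bar Y=z\}$, give $f$ the constant value that makes $Ef=\Phi(z/(\gamma s))$. If $s=0$, take $z=0$ and $f=1\{\bar Y>0\}$. In both cases,
$$E(\bar Y-z)^+=E[f(\bar Y-z)],\qquad\psi(z,\gamma s)=zEf+\gamma sI(Ef).$$

Let $g=E[f\mid\mathcal G]$. Then $E[f\bar Y]=E[fY]=E[gY]$. By (3) and then (2),
$$E(\bar Y-z)^++\psi(z,\gamma s)=E[gY]+\gamma sI(Ef)\le E[\,gY+sI(g)\,]\le E\,\psi(Y,s).\tag{6}$$

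Set $u_i=\ell w_i+\tau z$. Combining (5), (6), the inequality $\sigma_i\sqrt\ell\le\tau\gamma s$ and the homogeneity of $\psi$ gives
$$h_iE\big((BN')_i-u_i\big)^++\hat C_i^\ell(u_i)\ \le\ \tau\,E\,\hat C_i^k\big((BN)_i\big).\tag{7}$$
If $u_i<0$, replace it by 0. This lowers the first term of (7) by $h_i|u_i|$ and raises the second by at most as much, so (7) still holds.

Summing (7) over the legs and applying Lemma 2 gives
$$\hat\nu(\ell)\ge E[r\cdot N']-\tau E\,\hat C^k(BN)-|h|.$$
The result follows because $E[r\cdot X]=\tau E[r\cdot N]+(\ell-\tau k)V$. ∎

The function $f$ differs from leg to leg, but the averaged policy (4) does not. This is why the structure of the network does not enter the factor $\tau$.

## 5. Analysis of the Price of Separation

### 5.1 Arbitrary Demand

Let $\theta^*=(3+\sqrt5)/2\approx2.618$, the square of the golden ratio. For $\theta\ge1$, the condition $\theta\ge\theta^*$ is equivalent to $\theta-1\ge\sqrt\theta$.

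**Theorem 1** *Under Assumption 1, consider any network and any market. For all positive integers $k$ and $\ell$ with $\theta=\ell/k\ge\theta^*$,*
$$\nu(\ell)\ \ge\ \theta\,\nu^{**}(k)-(2\theta+3)|q|-|r| .$$
*If $\theta$ is an integer, the term $|r|$ can be dropped. In particular, $\nu(3k)\ge3\nu^{**}(k)-9|q|$.*

**Proof** Take any policy at scale $k$ and run it on a uniformly random set $S$ of $k$ of the $\ell$ markets. Let $N(t)$ count its acceptances up to time $t$. Let $\mathcal F$ be generated by all $\ell$ markets, and put $X(t)=\theta E[N(t)\mid\mathcal F]$. This averages over $S$ and over the policy's randomization, so $X(t)$ depends only on the requests seen by time $t$.

Each market lies in $S$ with probability $1/\theta$. Hence $X_j$ is nondecreasing, changes only when requests for $j$ arrive, and then rises by at most the number of those requests. A policy at scale $\ell$ can therefore keep its count of product $j$ equal to $\lfloor X_j(t)\rfloor$. Its final acceptances satisfy $N'\le X(T)$ and $r\cdot(X(T)-N')\le|r|$.

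By Lemma 3(i), Proposition 1 applies with $\tau=\theta$ and $\gamma=1-1/\theta$. Taking the supremum over policies gives
$$\hat\nu(\ell)\ge\theta\hat\nu^{**}(k)-|r|-|h|.$$
Lemma 1 and $|h|\le|q|$ now give the first claim.

If $\theta$ is an integer, split the markets into $\theta$ blocks of size $k$ and run an independent copy of the policy on each. Let $N'$ be the total accepted. Let $\omega_s$ consist of block $s$ and the randomization of its copy, and let $\mathcal F=\sigma(\omega_1,\dots,\omega_\theta)$. If $N$ is the acceptance vector of a uniformly chosen block, then $N'=\theta E[N\mid\mathcal F]$ exactly. Lemma 3(i), applied to one-element subsets, gives the same $\gamma$, and no rounding is needed. ∎

Taking $k=\lfloor\ell/\theta^*\rfloor$ shows that, for any fixed market,
$$\limsup_{k\to\infty}\frac{\Delta(k)}{\sqrt k}\ \le\ \frac{1+\sqrt5}2\ \limsup_{k\to\infty}\frac{\Delta^{**}(k)}{\sqrt k}.$$

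### 5.2 Poisson Demand

For Poisson demand we can replace subsampling by Gaussian noise. The next lemma shows that this can be done online at a small cost in revenue.

**Lemma 4** *Let demand be Poisson. Let $\rho\in\{1,1/\sqrt2\}$, let $k/\rho^2\le\ell\le3k$, and put $\tau=\rho^{-1}\sqrt{\ell/k}$. For any policy at scale $k$, one can construct on a single probability space its acceptance vector $N$, the acceptance vector $N'$ of a policy at scale $\ell$, and independent standard normal vectors $\xi$ and $\zeta$, such that:*

*(i) $N$ is a function of $\xi'=\rho\xi+\sqrt{1-\rho^2}\,\zeta$ and of randomization independent of $(\xi,\zeta)$;*

*(ii) for $X$ in (4) with $\mathcal F=\sigma(\xi)$, we have $N'\le X$ and $E[X_j-N'_j]\le K(1+k|\mu|)^{1/3}$ for all $j$, where $K$ is an absolute constant.*

**Theorem 2** *Under Assumption 1, consider any network with Poisson demand.*

*(i) For every $k$,*
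$$\nu(2k)\ \ge\ 2\nu^{**}(k)-7|q|-K|r|(1+k|\mu|)^{1/3}.$$

*(ii) The limit $\delta^{**}=\lim_{k\to\infty}\Delta^{**}(k)/\sqrt k$ exists and is finite, and*
$$\Delta(k)\le\sqrt2\,\Delta^{**}(k)+o(\sqrt k).$$

**Proof** Write $\beta_k=K|r|(1+k|\mu|)^{1/3}$. For $2k\le\ell\le3k$, apply Lemma 4 with $\rho=1/\sqrt2$. By Lemma 3(ii), the hypotheses of Proposition 1 hold with $\gamma=1/\sqrt2$ and $\tau=\sqrt{2\ell/k}$. Therefore
$$\ell V-\hat\nu(\ell)\le\sqrt{2\ell/k}\,\big(kV-\hat\nu^{**}(k)\big)+\beta_k+|h|.\tag{8}$$
Setting $\ell=2k$ and using Lemma 1 proves (i).

For (ii), put $\delta_k=(kV-\hat\nu^{**}(k))/\sqrt k\ge0$. For $k\le\ell\le2k$, apply Lemma 4 with $\rho=1$, so that $\sqrt\ell=\tau\sqrt k$. Inequality (5) holds as before. Jensen's inequality and homogeneity then give $E\hat C^\ell(BN')\le\tau E\hat C^k(BN)$. Hence
$$\delta_\ell\le\delta_k+\beta_k/\sqrt k=\delta_k+O(k^{-1/6}).$$
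Along $k,2k,4k,\dots$ these errors form a geometric series, so $\delta_\ell\le\delta_k+O(k^{-1/6})$ for all $\ell\ge k$. Thus $\delta_k$ converges to a finite limit, which equals $\delta^{**}$ by Lemma 1.

Finally, divide (8) by $\sqrt\ell$ and take $k=\lfloor\ell/2\rfloor$. With Lemma 1 this gives $\limsup\Delta(\ell)/\sqrt\ell\le\sqrt2\,\delta^{**}$. ∎

The error in (i) does not depend on the capacities or the booking curves, and no nondegeneracy is assumed. In (ii), the term $o(\sqrt k)$ is negligible whenever $\delta^{**}>0$. For any optimal vector of bid prices $\lambda\le h$ in (1), taking $\alpha=\lambda_i/h_i$ in (2) and using linear programming duality gives
$$\delta^{**}\ge\sum_ih_i\sigma_iI(\lambda_i/h_i).$$
So $\delta^{**}>0$ as soon as one leg has $0<\lambda_i<h_i$.

Assumption 1 cannot simply be dropped. Take one leg and one Poisson product with $\mu=w$. Accepting every request loses $O(\sqrt k)$, with a constant that does not depend on the fare $r$. In contrast, $\Delta(k)/\sqrt k$ tends to $\min_z\{r\psi(-z,\sqrt w)+h\psi(z,\sigma)\}$, which grows without bound in $r$.

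### 5.3 Choice of the Capacity Control Model

The function $R^k$ is the value of a large dynamic program. Karaesmen and van Ryzin (2004) replace it either by the DLP or by the randomized linear program (RLP)
$$R^{RLP}(u)=E\max\{r\cdot x:\ Ax\le u,\ 0\le x\le D\},$$
where $D$ is total demand. Their experiments suggest that the RLP is the more robust choice. Theorem 2 gives this a precise form.

For time-homogeneous Poisson demand, Bumpensanti and Wang (2020, Theorem 1) give a re-solving policy that respects any capacities $u$ and earns at least $R^{RLP}(u)-O(1)$. The constant does not depend on $k$ or $u$.

**Corollary 1** *Under Assumption 1, let demand be time-homogeneous Poisson. Choose an integer $u\ge kc$ that maximizes $R^{RLP}(u)-C^k(u)$, and allocate it by the policy of Bumpensanti and Wang. The loss is at most $\sqrt2\,\Delta^{**}(k)+o(\sqrt k)$.*

**Proof** The net revenue is at least $R^{RLP}(u)-C^k(u)-O(1)$. This is at least $\nu(k)-O(1)$, because $R^{RLP}\ge R^k$. Now apply Theorem 2(ii). ∎

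Virtual capacities computed from the DLP have no such guarantee, with any factor. Take one leg and one Poisson product with $r>0$ and $c<\mu<w$. The DLP gives $u\le\lceil k\mu\rceil$, as in Proposition 3 of Karaesmen and van Ryzin (2004), so the loss is of order $\sqrt k$. Accepting every request loses $o(1)$.

### 5.4 Product-Dependent No-Shows

Now suppose that each booking for product $j$ survives on all of its legs together, with probability $p_j\in(0,1]$, independently of other bookings. The cost is $\sum_iq_i(Z_i-kc_i)^+$, where $Z_i$ counts the survivors on leg $i$. Put $b_{ij}=a_{ij}p_j$, and let virtual capacities limit expected survivors, so that $BN\le u$. Losses are measured against $kV$, where
$$V=\max\{r\cdot x:\ Bx\le c,\ 0\le x\le\mu\}.\tag{9}$$

**Proposition 2** *Suppose that demand is Poisson, that $r_j<p_jq_i$ whenever $a_{ij}=1$, and that (9) has a unique solution $\bar x$. Then there are virtual capacities such that any policy that maximizes expected fare revenue under them, to within $o(\sqrt k)$, has loss at most $\sqrt2\,\Delta^{**}(k)+o(\sqrt k)$.*

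**Proof** Use the normal model with this $B$, with $w=c$ and $h=q$, and with $\sigma_i^2=\sum_ja_{ij}p_j(1-p_j)\bar x_j$. The proof of Theorem 2 gives the claim in that model. Accepting the first $\lfloor k\bar x_j\rfloor$ requests for each product has loss $O(\sqrt k)$ in both models. It therefore suffices to show that a policy with loss $O(\sqrt k)$ in either model has the same expected cost in both, up to $o(\sqrt k)$.

Let $F(x)=r\cdot x-\sum_iq_i((Bx)_i-c_i)^+$. By the strict fare condition, every maximizer of $F$ on $[0,\mu]$ is feasible in (9), so $\bar x$ is the only one. Since $F$ is concave and piecewise linear, $V-F(x)\ge\kappa|x-\bar x|$ on $[0,\mu]$ for some $\kappa>0$. In both models, the expected net revenue given $N$ is at most $kF(N/k)$. Also $F$ is Lipschitz and $E|(N-k\mu)^+|=O(\sqrt k)$. Hence a loss of $O(\sqrt k)$ implies $E|N-k\bar x|=O(\sqrt k)$.

Given $N$, the variable $Z_i$ is a sum of independent Bernoulli variables, with mean $(BN)_i$ and variance $s_i^2=\sum_ja_{ij}p_j(1-p_j)N_j$. By (11) in the Appendix, $E[(Z_i-kc_i)^+\mid N]$ is within $1/2$ of $\psi((BN)_i-kc_i,s_i)$. Moreover,
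$$|s_i-\sigma_i\sqrt k|\le|s_i^2-k\sigma_i^2|^{1/2}\le|N-k\bar x|^{1/2}.$$
The two expected costs thus differ by $O(k^{1/4})$. ∎

## 6. Worst-Case Examples

The value $\nu$ charges for a sell-out whether or not one occurs. Our lower bounds do not rely on that convention. By a *two-stage policy* we mean a choice, at each scale $\ell$, of any integer virtual capacity $u$ and any policy that respects it and earns $R^\ell(u)-o(\sqrt\ell)$ in fares. We evaluate it by its actual expected net revenue. Some two-stage policy earns at least $\nu(\ell)-o(1)$, so the bounds below also apply to $\nu$.

Both examples have one leg with $c=1$, any fixed $p\in(1/2,1)$, and $q=1/p$. Thus $h=1$, $w=1/p$ and $\sigma^2=(1-p)/p^2<w$. Three independent products arrive in consecutive time intervals:

1. a discount fare $d\in(0,1)$, with Poisson demand of mean $3w$ per market;
2. a full fare $1$, with total demand $H$, whose mean per market is a constant less than $w$;
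3. a standby fare $\varepsilon\in(0,d)$, with Poisson demand of mean $3w$ per market.

Assumption 1 holds. Put $\alpha=(d-\varepsilon)/(1-\varepsilon)$.

**Lemma 5** *At scale $\ell$, let $\mathcal E$ be an event of probability $\alpha$ that is determined by $H$ and by independent randomization. Every two-stage policy has expected net revenue at most*
$$d\ell w-\sigma\sqrt\ell\,I(d)+(1-\varepsilon)E[H1_{\mathcal E^c}]+o(\sqrt\ell).\tag{10}$$

**Example 1.** Let $d=1/2$, and let full-fare demand be Poisson with mean $\sigma^2$ per market. Then $V=(w+\sigma^2)/2$. At scale $k$, let $\mathcal E$ be the upper tail of $H$ of probability $\alpha$, with ties broken at random. The central limit theorem gives
$$E[H1_{\mathcal E^c}]=(1-\alpha)k\sigma^2-\sigma\sqrt k\,I(\alpha)+o(\sqrt k).$$
Since $(1-\varepsilon)(1-\alpha)=1/2$, Lemma 5 shows that every two-stage policy loses at least
$$\sigma\sqrt k\,\big[I(1/2)+(1-\varepsilon)I(\alpha)\big]-o(\sqrt k).$$
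By Theorem 2(ii), this also shows that $\delta^{**}>0$.

A joint policy can accept the first $\lfloor k(w-\sigma^2)\rfloor$ discount requests, all full-fare requests and no standby requests. Its expected fare revenue is $kV-O(1)$. Its expected cost is at most
$$E\,\psi(H-k\sigma^2,\sigma\sqrt k)+O(1)=\sqrt2\,\sigma\sqrt k\,I(1/2)+o(\sqrt k).$$
As $\varepsilon\to0$, we have $\alpha\to1/2$, and the ratio of the two coefficients tends to $\sqrt2$.

**Example 2.** Fix $\theta\in(1,\theta^*)$ and $\eta\in(0,1)$, and let $\ell=\lfloor\theta k\rfloor$. Full-fare requests arrive in batches of size $k$. The number of batches per market is Poisson with mean $\eta/k$. Take $\alpha=1-e^{-\theta\eta}$, so that $d=1-(1-\varepsilon)e^{-\theta\eta}$.

At scale $\ell$ we have $P(H>0)\le\alpha$, so we may choose $\mathcal E\supseteq\{H>0\}$. By Lemma 5, every two-stage policy earns at most
$$d\ell w-\sigma\sqrt{\theta k}\,I(d)+o(\sqrt k).$$

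Now let $g=1-(1-\varepsilon)e^{-(\theta-1)\eta}$ and $z=\Phi^{-1}(g)$. Note that $d=1-e^{-\eta}+e^{-\eta}g$. At scale $k$, accept the first $x=\lfloor kw+z\sigma\sqrt k\rfloor$ discount requests, all full-fare requests and no standby requests. There are enough discount requests except with exponentially small probability. By Lemma 1,
$$H-C^k(x+H)=\begin{cases}-\sigma\sqrt k\,\big(gz+I(g)\big)+O(1)&\text{if }H=0,\\-\sigma\sqrt k\,z+O(1)&\text{if }H\ge k.\end{cases}$$
The first case has probability $e^{-\eta}$. When we add the discount revenue $dx$, the terms in $z$ cancel, and
$$\nu^{**}(k)\ge dkw-\sigma\sqrt k\,e^{-\eta}I(g)-O(1).$$

Every two-stage policy therefore falls short of $(\ell/k)\nu^{**}(k)$ by at least
$$\sigma\sqrt k\,\big[\sqrt\theta\,I(d)-\theta e^{-\eta}I(g)\big]-o(\sqrt k).$$
Consider the bracket at $\varepsilon=0$. Since $I(t)\sim t\sqrt{2\log(1/t)}$ as $t\to0$, the ratio $I(g)/I(d)$ tends to $(\theta-1)/\theta$ as $\eta\to0$. Because $\sqrt\theta>\theta-1$, the bracket is positive for a small enough $\eta$. By continuity it remains positive for a small enough $\varepsilon>0$.

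The two examples prove the following.

**Theorem 3** *Fix $p\in(1/2,1)$. There are single-leg, three-product instances with survival probability $p$ that satisfy Assumption 1 and have the following properties.*

*(i) For each $\kappa<\sqrt2$, there is a fixed Poisson instance with $\delta^{**}>0$ on which every two-stage policy loses at least $\kappa\Delta^{**}(k)$ for all large $k$.*

*(ii) For each $\theta\in(1,\theta^*)$, there are instances with fixed fares, and with compound Poisson demand depending on $k$, on which every two-stage policy at scale $\ell=\lfloor\theta k\rfloor$ earns at most $(\ell/k)\nu^{**}(k)-\Omega(\sqrt k)$.*

Part (i) also shows that the size ratio 2 in Theorem 2(i) is best possible. Given $1<\theta<2$, choose $\kappa>\sqrt\theta$. A two-stage policy at scale $\lfloor\theta k\rfloor$ then loses at least $\kappa\delta^{**}\sqrt{\theta k}-o(\sqrt k)$, which exceeds $\theta\Delta^{**}(k)$ by order $\sqrt k$.

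## 7. Conclusion

Under Assumption 1, the cost of separating overbooking from capacity control has a sharp bound that does not depend on the network. With Poisson demand, separation multiplies the loss of order $\sqrt k$ by at most $\sqrt2$, and the worst case already occurs on one leg. With arbitrary demand, pooling three systems gains at least as much as integrating each of them, up to a constant per leg. The choice of model in the first stage can matter more than the separation itself. For time-homogeneous Poisson demand, capacities computed from the RLP keep the factor $\sqrt2$, while those from the DLP admit no finite factor.

The results have limits. We have not optimized the additive terms, and they are too large to be informative at the size of a single aircraft. Virtual capacities are fixed once, and there are no cancellations during the booking period. Penalties are charged by leg, which our leg-by-leg use of (2) requires. We do not know the sharp constant when a bumped passenger is compensated once for a whole itinerary, or how it falls when virtual capacities may be revised.

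## Appendix

### Proof of Lemma 1

Goldstein (2010, Theorem 1.1) proves the following. If $X_1,\dots,X_a$ are independent and centered, with total variance $s^2>0$, then the 1-Wasserstein distance between their sum and $sG$ is at most $s^{-2}\sum_tE|X_t|^3$. Since $x^+=(x+|x|)/2$ and the means agree, for every real $x$,
$$\Big|E\Big(x+\sum_tX_t\Big)^+-\psi(x,s)\Big|\le\frac1{2s^2}\sum_tE|X_t|^3.\tag{11}$$

Drop the leg index. In an infinite sequence of bookings, let $W$ be the position of the $kc$-th survivor. Each later booking is denied boarding with probability $p$, so $C^k(y)=pq\,E(y-W)^+$. The variable $W$ is a sum of $kc$ independent geometric variables, each with mean $1/p$ and variance $v=(1-p)/p^2$. So $W$ has mean $kw$ and variance $k\sigma^2$.

A centered geometric variable $X$ satisfies $EX^3=v(2-p)/p$ and $X\ge-(1-p)/p$. Hence
$$E|X|^3=EX^3+2E(X^-)^3\le v(2-p)/p+2v(1-p)/p\le4v/p.$$
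By (11), $|C^k(y)-\hat C^k(y)|\le pq\cdot2/p=2q$. The bound on $|\nu^{**}-\hat\nu^{**}|$ follows.

For real $u\ge0$, put $u_i'=\max(\lfloor u_i\rfloor,kc_i)$. Loads are integers, so $R^k(u')\ge R^k(u)$. Also $C_i^k(u_i')=C_i^k(\lfloor u_i\rfloor)\le\hat C_i^k(u_i)+2q_i$. This gives the bound on $\nu$. ∎

### Proof of Lemma 2

Simulate the given policy on the actual requests. Accept a request if the simulation accepts it and it fits within $u$. Charge each request that is dropped to one leg on which it does not fit.

If any request is charged to leg $i$, the actual final load on that leg exceeds $u_i-1$. The actual load and the total weight $\sum b_{ij}$ of the requests charged to $i$ add up to at most $(BN')_i$. So this weight is at most $((BN')_i-u_i)^++1$. Each such request has fare $r_j\le h_ib_{ij}$. Summing over the legs gives the result. ∎

### Proof of Lemma 3

Replacing $f$ by $\epsilon+(1-2\epsilon)f$ and letting $\epsilon\to0$, we may assume that $f$ takes values in a compact subinterval of $(0,1)$.

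(i) By Taylor's formula and $I''=-1/I$,
$$L(a,b):=I(b)+I'(b)(a-b)-I(a)=\int_0^1\frac{(1-t)(a-b)^2}{I(b+t(a-b))}\,dt .$$
The function $x^2/y$ is jointly convex and nonincreasing in $y>0$, and $I$ is concave. Hence $L$ is jointly convex.

For a fixed set $U$, write $f_U=E[f\mid(\omega_s)_{s\in U}]$. For $a\notin U$,
$$EI(f_U)-EI(f_{U\cup\{a\}})=E\,L(f_{U\cup\{a\}},f_U).$$
Let $U\subseteq U'$ and $a\notin U'$. By independence, $(f_{U\cup\{a\}},f_U)$ is the conditional expectation of $(f_{U'\cup\{a\}},f_{U'})$ given $(\omega_s)_{s\in U\cup\{a\}}$. By Jensen's inequality, the decrease caused by adding $a$ to $U$ is at most the decrease caused by adding $a$ to $U'$.

Let $J(t)$ be the average of $EI(f_U)$ over all sets of size $t$. Averaging the last comparison shows that $J(t)-J(t+1)$ is nondecreasing in $t$, so $J$ is concave. Since $J(0)=I(Ef)$ and $J(\ell)\ge0$, we get $J(k)\ge(1-k/\ell)I(Ef)$. This is (3).

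(ii) Let $Z$ take values in $[0,1]$ and have mean $a\in(0,1)$. For any standard normal $G$ on the same space, and with $y=\Phi^{-1}(a)$,
$$E[ZG]\le E(G+y)^+-ay=I(a).\tag{12}$$

Regard $f$ as a function of $\xi$, and set $F(t,x)=Ef(x+\sqrt{1-t}\,\zeta)$ for $t<1$. For a unit vector $v$,
$$v\cdot\nabla F(t,x)=(1-t)^{-1/2}\,E\big[f(x+\sqrt{1-t}\,\zeta)\,v\cdot\zeta\big].$$
By (12), $\|\nabla F\|_2\le I(F)/\sqrt{1-t}$.

Let $W_t$ be a standard Brownian motion and put $J(t)=EI(F(t,W_t))$. The process $F(t,W_t)$ is a martingale, so Itô's formula gives
$$J'(t)=-\frac12\,E\,\frac{\|\nabla F(t,W_t)\|_2^2}{I(F(t,W_t))}\ \ge\ -\frac{J(t)}{2(1-t)} .$$
Therefore $J(1/2)\ge J(0)/\sqrt2$. The pair $(W_1,\sqrt2\,W_{1/2})$ has the same law as $(\xi,\xi')$, so this is (3). ∎

### Proof of Lemma 4

*Poisson and normal variables.* Let $P_\lambda(x)$ be the $\Phi(x)$-quantile of the Poisson law with mean $\lambda$, and put $\chi_\lambda(x)=P_\lambda(x)-\lambda-\sqrt\lambda\,x$. Then $E\chi_\lambda(G)=0$, and for an absolute constant $K_0$,
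$$E\chi_\lambda(G)^2\le K_0^2\quad\text{for all }\lambda\ge0.\tag{13}$$
For $\lambda\le1$ this is immediate. For $\lambda>1$ we use a result of Rio (2009). It bounds the 2-Wasserstein distance between $G$ and the normalized sum of $a$ independent copies of a standardized variable $Z$ by an absolute constant times $(EZ^4/a)^{1/2}$. Write the Poisson variable as a sum of $a=\lceil\lambda\rceil$ Poisson variables with mean in $(1/2,1]$, for which $EZ^4\le5$. The quantile coupling attains the Wasserstein distance, so (13) follows.

*The simulated demand.* Split $(0,T]$ into $M=\lceil(1+k|\mu|)^{2/3}\rceil$ intervals, each with total mean demand $|\mu|/M$ per market. Let $\mu_{jt}$ be the mean per market for product $j$ in interval $t$, and let $D_{jt}$ be the actual demand at scale $\ell$.

At the end of interval $t$, draw $\xi_{jt}$ from the law of $G$ conditioned on $P_{\ell\mu_{jt}}(G)=D_{jt}$. The $\xi_{jt}$ are then independent standard normal variables. Take an independent $\zeta$, define $\xi'$ as in the statement, and put $D'_{jt}=P_{k\mu_{jt}}(\xi'_{jt})$.

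Give these simulated requests independent arrival times within their intervals, drawn from the normalized mean measures, and independent uniform market labels. The result has exactly the law of demand at scale $k$. Run the given policy on it, and let $N_{jt}$ count its acceptances in interval $t$. This proves (i).

*The targets.* Fix $j$, and define
$$x_t=\tau E[N_{jt}\mid\xi]+(\ell-\tau k)\,\bar x_j\,\mu_{jt}/\mu_j .$$
The condition $\ell\ge k/\rho^2$ gives $\tau k\le\ell$, so $x_t\ge0$. Also $\sum_tx_t=X_j$. The given policy does not anticipate, so $x_t$ is known at the end of interval $t$.

Since $N_{jt}\le D'_{jt}$ and $\bar x_j\le\mu_j$, we have $x_t\le D_{jt}+e_t$, where
$$e_t=\tau E[D'_{jt}\mid\xi_{jt}]+(\ell-\tau k)\mu_{jt}-D_{jt}=\tau E[\chi_{k\mu_{jt}}(\xi'_{jt})\mid\xi_{jt}]-\chi_{\ell\mu_{jt}}(\xi_{jt}).$$
The terms linear in $\xi_{jt}$ cancel because $\tau\rho\sqrt k=\sqrt\ell$. The $e_t$ are independent and centered. By (13) and $\tau\le\sqrt6$, each has standard deviation at most $4K_0$.

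*The policy at scale $\ell$.* During interval $t$, accept product $j$ as long as its count is below the limit $\lfloor x_1+\dots+x_{t-1}\rfloor$. Then $N'_j\le X_j$.

Let $s$ be the last interval that ends with the count at its limit. The first interval does so, because its limit is zero. Every request after interval $s$ is accepted, and hence
$$X_j-N'_j\ \le\ 1+\sum_{t\ge s}x_t-\sum_{t>s}D_{jt}\ \le\ 1+\max_tD_{jt}+\max_{a}\Big|\sum_{t\ge a}e_t\Big| .$$
The Poisson moment generating function gives
$$E\max_tD_{jt}\le\log\sum_tE\exp(D_{jt})\le\log M+2\ell|\mu|/M.$$
By Doob's inequality, the last maximum has mean at most $8K_0\sqrt M$. Since $\ell\le3k$, our choice of $M$ gives (ii). ∎

### Proof of Lemma 5

Modify the policy so that it accepts every standby request that fits. Standby requests arrive last, so each extra booking adds $\varepsilon$ to fare revenue and displaces nothing. The original policy was within $o(\sqrt\ell)$ of $R^\ell(u)$, so the expected number of extra bookings is $o(\sqrt\ell)$. The cost is 1-Lipschitz, so net revenue changes by $o(\sqrt\ell)$.

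We may therefore assume that the final load $Y=N_1+N_2+N_3$ is at least $\min(u,2\ell w)$, except with exponentially small probability.

Suppose first that $u\le2\ell w$. Let $\lambda=1$ on $\mathcal E$ and $\lambda=\varepsilon$ otherwise, so that $E\lambda=d$. Discount sales end before full-fare demand begins, so $N_1$ is independent of $\lambda$ and $E[dN_1]=E[\lambda N_1]$. Also $N_2\le\lambda N_2+(1-\lambda)H$ and $\varepsilon N_3\le\lambda N_3$. Expected fare revenue is thus at most
$$E[\lambda Y]+E[(1-\lambda)H]\le du+(1-\varepsilon)E[H1_{\mathcal E^c}].$$
The expected cost is $C^\ell(u)-o(1)$. By Lemma 1 and (2), this is at least $d(u-\ell w)+\sigma\sqrt\ell\,I(d)-O(1)$. Subtracting gives (10).

Suppose now that $u>2\ell w$. Fare revenue is at most $dY+(1-d)H$, the cost is at least $Y-\ell w$, and $EY\ge2\ell w-o(1)$. Expected net revenue is therefore at most
$$d\ell w-(1-d)(\ell w-EH)+o(1).$$
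Since $\ell w-EH$ is a positive multiple of $\ell$, this is below (10) for large $\ell$. ∎
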